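# Which Hyperparameters Can Be Self-Tuned Safely?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-tuning agents use metagradients to adapt any hyperparameter that is differentiable. We determine when this is safe, in the small-step limit of the expected updates and with the true return as the outer objective. For analytic, non-redundant parameterizations initialized at the outer loss, there is a dichotomy. If the parameterization obeys a conservation law, the return cannot fall below its initial value while the metaparameters stay near their initialization. Otherwise, for large enough rewards, there is a tabular MDP on which the agent loses a fixed fraction of the reward range while the metaparameters barely move. We also compute the exact worst-case regret over smooth policy classes.

The discount factor is on the unsafe side. For every meta learning rate, there is a tabular MDP with rewards in $[-1,1]$ on which self-tuning it leads unregularized policy gradient from the correct objective to almost the worst policy. Finally, we place the tuned losses behind self-tuned, slowly decaying gates. With on-policy samples, exploring starts and a tabular softmax policy, this agent converges almost surely to the optimal return in every finite-horizon MDP.

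## 1 Introduction

The loss of a Reinforcement Learning (RL) agent depends on discount factors, trace parameters and loss coefficients. Metagradients adapt these within a single lifetime, by differentiating an outer loss through the agent's update (Sutton, 1992; Xu et al., 2018). The same mechanism can learn intrinsic rewards (Zheng et al., 2018) and auxiliary tasks (Veeriah et al., 2019). The Self-Tuning Actor-Critic (STAC) of Zahavy et al. (2020) applies it to every differentiable hyperparameter of the loss, with large empirical gains. This raises a basic question: if an agent starts from a loss that works, which hyperparameters can it self-tune without breaking it?

Existing guarantees concern convex objectives (Flennerhag et al., 2023; Gao et al., 2024), nearly solved inner problems (Shaban et al., 2019), or auxiliary gradients that are filtered by their agreement with the main gradient (Du et al., 2018). Known failures come from short unrolls (Wu et al., 2018; Das et al., 2026) and from a biased outer critic (Bonnet et al., 2022). Nota and Thomas (2020) show that a fixed, biased policy gradient can reach the worst policy. To our knowledge, no earlier result characterizes the parameterizations that are safe to self-tune in RL.

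We make three contributions. **First,** we give such a characterization for the small-step limit with an exact outer gradient. Among analytic, non-redundant parameterizations, those that are safe near their initialization are exactly those that obey a conservation law (Theorem 1). The others fail already with tabular softmax policies. The same law gives the exact worst-case regret over smooth policy classes (Theorem 2).

**Second,** we show that the discount factor fails in the strongest sense. Without entropy regularization, and for any meta learning rate, self-tuning it can lead from an unbiased update to almost the worst policy (Theorem 3).

**Finally,** we turn the conservation law into an algorithm. Gated STAC may adapt its discounts, trace parameters and bounded critics by any rule. With on-policy samples and exploring starts, its tabular version converges almost surely to the optimal return (Theorem 4).

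The conservation law is a form of the Lyapunov argument of adaptive control (Parks, 1966). Its converse parallels the theory of dissipative systems (Willems, 1972; Hill and Moylan, 1976), which Cheung and Piliouras (2021) connected to regret. That theory lets an adversary choose the input of a system freely. Here the input is generated by the learning agent itself, and most of our work is in showing that MDPs can generate the inputs required.

## 2 Background

A **problem** consists of a smooth return $J(\theta)$ and smooth elementary updates $g_0(\theta),\dots,g_{m-1}(\theta)$. A fixed nonzero vector $w^\circ$, which represents the outer loss, combines them into the true gradient:
$$\sum_i w_i^\circ g_i=\nabla J .$$
We have two examples in mind.

- There are $m$ reward signals, and $g_i$ is the policy gradient of signal $i$.
- The update $g_i$ credits each action with the reward received $i$ steps later: $g_i=\mathbb E\sum_s(\gamma^\circ)^s\nabla\log\pi_\theta(a_s|x_s)\,r_{s+i}$. Here $\gamma^\circ$ is the outer discount and $w_i^\circ=(\gamma^\circ)^i$.

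The examples coincide when an episode contains a single decision, taken at its first step. All of our counterexamples have this form. A **tabular instance** is a finite MDP of this form with two actions and a tabular softmax policy, initialized to be uniform. On a tabular instance, gradient flow on $J$ converges to the optimal return.

**Metagradients.** A **parameterization** is a smooth map $w:\mathbb R^k\to\mathbb R^m$ from the metaparameters $\eta$ to the weights of the inner update. For example, STAC tunes its discount through $w_i=\sigma(\eta)^i$, where $\sigma$ is the sigmoid.

The inner step is $\theta'=\theta+\alpha\sum_iw_i(\eta)g_i(\theta)$, and the meta step is $\eta'=\eta+\beta\nabla_\eta J(\theta')$. As $\alpha\to0$, these become
$$
\dot\theta=\sum_i w_i(\eta)g_i(\theta),\qquad
\dot\eta=\beta\,Dw(\eta)^\top\xi,\qquad
\xi_i=\langle\nabla J(\theta),g_i(\theta)\rangle . \tag{1}
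$$
The KL term in STAC's outer loss is $O(\alpha^2)$ and vanishes in this limit. Unrolling a fixed number of steps only rescales $\beta$. Along (1),
$$
\dot J=\langle w(\eta),\xi\rangle,\qquad \langle w^\circ,\xi\rangle=\|\nabla J\|^2 . \tag{2}
$$

We call $w$ **non-redundant** if, at every $\eta$, the columns of $Dw(\eta)$ and the vector $w^\circ$ are linearly independent. This means that every change of the metaparameters does more than add a multiple of the outer loss.

## 3 Safe and unsafe self-tuning

### 3.1 A conservation law

We call $w$ **conservative** if there are smooth functions $\mu,\Psi:\mathbb R^k\to\mathbb R$ with
$$
w(\eta)=\mu(\eta)\,w^\circ+Dw(\eta)\nabla\Psi(\eta). \tag{3}
$$
This asks for two things. The inner loss must differ from a multiple of the outer loss only in directions that the metagradient can see. The coefficients of that difference must also form a gradient field.

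Substituting (3) into (2) and using (1) gives, on every problem,
$$
J(\theta_T)-J(\theta_0)=\int_0^T\mu(\eta_t)\|\nabla J(\theta_t)\|^2dt+\frac{\Psi(\eta_T)-\Psi(\eta_0)}{\beta}. \tag{4}
$$
This identity needs neither convexity nor non-redundancy. Our first theorem says that it is the only source of safety.

**Theorem 1.** *Let $w$ be real analytic and non-redundant, and let $w(\eta_0)=w^\circ$.*

*(a) If $w$ is conservative, then $\eta_0$ has a neighborhood $U$ with the following property. On every problem and for every $\beta>0$, as long as $\eta_t$ stays in $U$,*
$$J(\theta_T)\ge J(\theta_0)+\tfrac12\int_0^T\|\nabla J(\theta_t)\|^2dt .$$

*(b) If $w$ is not conservative, then for every neighborhood $U$ of $\eta_0$ there are $\Delta,\beta_0>0$ with the following property. For every $\beta\ge\beta_0$, there is a tabular instance with rewards in $[-1,1]$ on which $\eta_t\in U$ for all $t$ and $\lim_t J(\theta_t)\le J(\theta_0)-\Delta$.*

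*(c) In both cases, for every $\beta>0$ there is a tabular instance on which $J(\theta_t)$ converges to a suboptimal value.*

Up to a change of time, multiplying the rewards by $R$ is the same as multiplying $\beta$ by $R$. Part (b) therefore applies to every $\beta$: with rewards in $[-R,R]$ and $R\ge\beta_0/\beta$, the agent loses $\Delta R$.

Table 1 gives examples. In the first two rows, the $u_j(\phi)$ are arbitrary smooth functions of further metaparameters $\phi$. In the next two, $u_1,u_2,w^\circ$ are fixed independent vectors. The first three rows satisfy (3) with $\mu=1$.

| Parameterization | Potential $\Psi$ | Consequence |
|---|---|---|
| $w^\circ+\sum_j\omega_ju_j(\phi)$, with $\omega(0)=0$ | $\lVert\omega\rVert^2/2$ | never below $J(\theta_0)$ |
| $w^\circ+\sum_j\sigma(\eta_j)u_j(\phi)$ | $\sum_j(\eta_j+e^{\eta_j})$ | identity (4) holds |
| $w^\circ+\tanh(\eta_1)u_1+\tanh(\eta_2)u_2$, with $\eta(0)=0$ | $(\cosh2\eta_1+\cosh2\eta_2)/4$ | never below $J(\theta_0)$ |
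| $w^\circ+\tanh(\eta_1)u_1+\tanh(\eta_1+\eta_2)u_2$ | none | unsafe |
| $(1,\gamma,\dots,\gamma^{m-1})$, with $m\ge3$ | none | unsafe |

*Table 1: Conservative and non-conservative parameterizations.*

The first row includes intrinsic-reward networks of any depth whose output layer is linear and initialized at zero. Nonconvexity is therefore not the obstacle.

The third and fourth rows describe the same convex set of losses, yet only one is safe. In the fourth, (3) would force $\nabla\Psi=(S(\eta_1),\,S(\eta_1+\eta_2)-S(\eta_1))$ with $S(u)=\sinh(2u)/2$. This field has nonzero curl.

The discount fails the first requirement of (3). On the first three coordinates, the vectors $w(\gamma)$, $w'(\gamma)$ and $w^\circ$ have determinant $(\gamma-\gamma^\circ)^2$.

**Regret.** For a comparator $w^*\in\mathbb R^m$, define
$$
\mathrm{Reg}(w^*)=\sup\Big[\int_0^T\langle w^*,\xi_t\rangle\,dt-\big(J(\theta_T)-J(\theta_0)\big)\Big],
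$$
where the supremum is over all problems and all $T$. The integral is the gain that $w^*$ offers along the agent's own path. In particular, $\mathrm{Reg}(0)$ is the largest possible loss of return.

**Theorem 2.** *Let $w$ be smooth, non-redundant and nowhere zero.*

*(a) $\mathrm{Reg}(w^*)$ is finite if and only if $w-w^*=\mu w^\circ+Dw\nabla\Psi$ for some smooth $\mu\ge0$ and some smooth $\Psi$ that is bounded below. In that case*
$$\mathrm{Reg}(w^*)=\frac{\Psi(\eta_0)-\inf\Psi}{\beta}.$$
*The supremum is unchanged if it is restricted to bandits with smooth two-parameter policies.*

*(b) Replace the meta step by any smooth differential equation, possibly with internal state, whose only input is the metagradient. Suppose that on some problem it reaches a point where $w(\eta)$ is outside the span of $w^\circ$ and the columns of $Dw(\eta)$. Then its loss of return is unbounded over such bandits, with no restriction on the reward scale.*

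Part (b) covers momentum, weight decay and smoothed versions of Adam. It shows that any of them that ever moves $\gamma$ away from $\gamma^\circ$ has unbounded worst-case loss.

Part (a) also counts the metaparameters needed to compete with all discounts. Finite regret against each of them puts all their differences in the span of $w^\circ$ and $Dw$. These differences span $\{v:v_0=0\}$, so $k\ge m-1$. One free coefficient for each positive lag attains this number.

### 3.2 Self-tuning the discount factor

With bounded rewards, Theorem 1(b) needs $\beta$ to be large. One might hope that reward clipping and a small meta learning rate make the discount safe. They do not.

**Theorem 3.** *Let $\gamma^\circ\in[1/2,1)$, $\beta>0$ and $\varepsilon\in(0,1/5]$. Consider (1) with $w=g_p\cdot(1,\gamma,\gamma^2)$ and $\gamma=\sigma(\eta_1)$, where $g_p$ is either a positive constant or is self-tuned as $\sigma(\eta_2)$. There is a tabular instance with rewards in $[-1,1]$ and episodes of at most three steps such that:*

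1. *the worst return is $0$ and the optimal return is at least $1/20$;*
2. *from every initial discount in $(0,\gamma^\circ]$, the self-tuned agent has $\limsup_t J(\theta_t)\le\varepsilon$.*

The agent can start with an exactly unbiased update, and it always follows the exact metagradient of the true return. A sequence of rare states each asks for a slightly smaller discount. By the time the common states are learned, the discount is small enough to favor the wrong action. Their metagradient then also points downward, so the discount never recovers.

### 3.3 Gated STAC

The first row of Table 1 suggests a repair: keep the outer loss in the inner loss, and multiply each tuned term by its own self-tuned gate. Lin et al. (2019) learn auxiliary weights in a similar way. By Theorem 1(c), gates alone do not preserve global convergence. We therefore also let them decay, as in the $\sigma$-modification of Ioannou and Kokotovic (1984).

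At iteration $t$, the agent samples an episode from its current policy and computes
$$
\hat g_t=\sum_s(\gamma^\circ)^s\big(G_s-V_t(x_s)\big)\nabla\log\pi(a_s|x_s),
$$
$$
\hat u_{t,0}=\sum_s\nabla\mathsf H(\pi(\cdot|x_s)),\qquad
\hat u_{t,j}=\sum_s\psi_{t,j,s}\nabla\log\pi(a_s|x_s),\quad j=1,\dots,k.
$$
Here $G_s$ is the $\gamma^\circ$-discounted Monte Carlo return, $V_t$ is a critic determined by the past, and $\mathsf H$ is the entropy. The weights $\psi_{t,j,s}$ are arbitrary functions of the past and of the episode. For example, $\psi$ can be a self-tuned $(\gamma,\lambda)$-advantage minus the corresponding weight in $\hat g_t$. A fully open gate then replaces the outer update by the self-tuned one.

With gates $\omega_t\in[0,1]^{k+1}$, the updates are
$$
\theta_{t+1}=\theta_t+\alpha_t\Big(\hat g_t+\sum_j\omega_{t,j}\hat u_{t,j}\Big),
$$
$$
\omega_{t+1,j}=\mathrm{clip}_{[0,1]}\Big(\omega_{t,j}+\alpha_t\big(\beta\langle\hat g_t',\hat u_{t,j}\rangle-\kappa_t\omega_{t,j}\big)\Big). \tag{5}
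$$
The estimate $\hat g'_t$ is computed like $\hat g_t$, from a fresh episode at $\theta_{t+1}$. Thus $\alpha_t\langle\hat g'_t,\hat u_{t,j}\rangle$ is the one-step metagradient of gate $j$.

**Theorem 4.** *Consider a finite MDP with bounded rewards and bounded episode length, in which every state with more than one action has positive initial probability. Let the policy be tabular softmax, and let $V_t$ and $\psi$ be uniformly bounded. Let $\alpha_t>0$ and $\kappa_t\in[0,1]$ be deterministic, with $\sum\alpha_t^2<\infty$ and $\sum\alpha_t\kappa_t=\infty$. Then, for every $\beta>0$, the return $J(\theta_t)$ under (5) converges almost surely to the optimal return.*

The critic need not be accurate, the tuned discounts need not converge, and no separation of timescales is required.

## 4 Analysis

**Initialization.** STAC initializes its inner loss close to its outer loss, as a rule of thumb. For a non-redundant conservative parameterization, the outer loss is a local minimum of $\Psi$ (Section 7). Starting there makes the last term of (4) nonnegative nearby, whatever the meta learning rate.

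**Main and auxiliary heads.** STACX, the version of STAC with auxiliary heads, tunes discounts in two places. Our results separate them. The discount of the main head is unsafe. The discount of an auxiliary head sits behind self-tuned coefficients, as in the second row of Table 1.

Suppose that the main head is held at the outer loss and that $|\langle u_j,\xi\rangle|\le B$. Then $|\frac{d}{dt}e^{-\eta_j}|\le\beta B$, so $\Psi(\eta_T)\ge-O(\log T)$. For bounded $J$, identity (4) gives $\int_0^T\|\nabla J\|^2dt=O(\log T)$.

**Scope.** Theorems 1–3 concern the flow (1). They do not model STAC's bootstrapped outer loss, its reuse of a batch, or its policy lag, and the counterexamples have no entropy term. These are worst-case results: the instance of Theorem 3 becomes very large as $\beta\to0$. Theorem 4 is on-policy and gives no rate. Its gates eventually close, although the decay can be postponed for any finite time.

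## 5 Summary

Differentiability makes a hyperparameter available to metagradients, but does not make it safe to tune. In the setting we studied, safety is equivalent to the conservation law (3). Gated losses satisfy it, even when they are computed by deep networks, and the discount of the main loss violates it. Adding gates with a slow decay gives a self-tuning actor-critic that converges globally in the tabular case. Extending the characterization to bootstrapped outer losses remains open.

# Supplementary material

## 6 Tabular instances

Our instances have finitely many types of initial state. Type $j$ has total probability $d_j$, split equally among $M_j$ copies. In each copy, one action yields the reward vector $c_j\in\mathbb R^m$ and the other yields zero. The entries of $c_j$ are the $m$ signals, or the rewards along a chain of $m$ steps. Any remaining probability goes to a terminal state.

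By symmetry, all copies of type $j$ choose the first action with the same probability $p_j$, and $p_j(0)=1/2$. Write
$$
\rho_j=p_j(1-p_j),\qquad \nu_j=2d_j/M_j,\qquad \delta_j=\langle w^\circ,c_j\rangle,\qquad f_j(\eta)=\langle w(\eta),c_j\rangle .
$$
On the two logits of a copy, $g_i$ equals $\pm(d_j/M_j)\rho_jc_{j,i}$. Hence $\xi=\sum_j\nu_jd_j\delta_j\rho_j^2c_j$, and (1) becomes
$$
\dot p_j=\nu_j\rho_j^2f_j(\eta),\qquad
\dot\eta=\beta\sum_j\nu_jd_j\delta_j\rho_j^2\nabla f_j(\eta),\qquad
J=\sum_jd_j\delta_jp_j . \tag{6}
$$
Increasing $M_j$ slows type $j$ down without changing its share of the return. We use this to make the types act one after another.

A **move** is given by a vector $c$ with $\langle w^\circ,c\rangle>0$ and a duration $L>0$. It follows $\eta'=\nabla f(\eta)$ for time $L$, where $f=\langle w,c\rangle$. Its **work** is $W=\int_0^Lf$. Multiplying $c$ by a positive constant and dividing $L$ by it changes neither the path nor the work, so we may assume $\|c\|_\infty\le1$.

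A sequence of $N$ consecutive moves starting from $\eta_0$ is **admissible** if, for each $j$, the function $f_j$ has no zero on the path of moves $j,\dots,N$.

**Lemma 5.** *Take an admissible sequence, set $d_j=2|W_j|/(\beta\delta_j)$, and suppose that $\sum d_j\le1$. For every $\varepsilon>0$, there are $M_1,\dots,M_N$ such that $\eta_t$ always stays within $\varepsilon$ of the path, and $p_j\to1$ if $W_j>0$, while $p_j\to0$ if $W_j<0$. In particular,*
$$\lim_t J(\theta_t)-J(\theta_0)=\frac1\beta\sum_jW_j .$$

*Proof.* Give type $j$ a clock $\tau_j$ with $\tau_j(0)=0$ and $\dot\tau_j=\beta\nu_jd_j\delta_j\rho_j^2$. Then (6) reads
$$
d\eta=\sum_j\nabla f_j\,d\tau_j,\qquad dp_j=\frac{f_j}{2|W_j|}\,d\tau_j . \tag{7}
$$
Suppose that only clock $j$ runs, starting from $p_j=1/2$ at the initial point of move $j$. Then $\eta$ follows that move, and $p_j$ reaches its target, $0$ or $1$, exactly at $\tau_j=L_j$. Call this the solo solution, and extend it by (7) slightly beyond $L_j$.

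Shrink $\varepsilon$ so that, for some $f_{\min}>0$ and all $j$, we have $|f_j|\ge f_{\min}$ within distance $\varepsilon$ of the path of moves $j,\dots,N$. Fix a small $e>0$. Below, $C$ denotes constants that do not depend on $e$ or on the $M_j$.

Stage $j$ begins when stage $j-1$ ends, and it ends when $p_j$ comes within $e$ of its target. Put $\bar T_j=\sum_{i\le j}4/(\nu_ie^2f_{\min})$. Choose $M_1,M_2,\dots$ in order, so large that $\beta\nu_jd_j\delta_j\bar T_{j-1}\le e$.

Assume inductively that stage $j$ begins by time $\bar T_{j-1}$, with $\eta$ within $Ce$ of the initial point of move $j$. At that time $\tau_j\le e$, so $|p_j-1/2|\le Ce$. While $\eta$ stays within $\varepsilon$ of the path of move $j$, three facts hold.

1. Each earlier $p_i$ moves toward its target, at a rate bounded below in its own clock, and has at most $e$ left to travel. Its clock therefore advances by at most $Ce$.
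2. The probability $p_j$ moves toward its target with $|\dot p_j|\ge\nu_je^2f_{\min}/4$. The stage therefore ends by time $\bar T_j$.
3. Each later clock reads at most $e$.

The other types thus displace $\eta$ by at most $Ce$ in total. By Grönwall's inequality in the clock $\tau_j$, the pair $(\eta,p_j)$ stays within $Ce$ of the solo solution. That solution crosses the target at nonzero speed, so the stage ends at $\tau_j=L_j+O(e)$. For small $e$, the metaparameters never leave the $\varepsilon$-neighborhood, and they finish within $Ce$ of the end of move $j$. This completes the induction.

After stage $N$, the first fact applies to all types. Hence $\eta$ moves by at most $Ce$ more, every $f_j$ keeps its sign and stays bounded away from zero, and every $p_j$ converges to its target by (6). Type $j$ changes the return by $\pm d_j\delta_j/2=W_j/\beta$. ∎

## 7 Proof of Theorem 1

By non-redundancy, there is a unique decomposition
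$$
w=\mu w^\circ+Dw\,X+n, \tag{8}
$$
where $n$ is orthogonal to $w^\circ$ and to the columns of $Dw$. The functions $\mu,X,n$ are analytic. The parameterization is conservative exactly when $n\equiv0$ and $X$ is a gradient field.

**Part (a).** At $\eta_0$, uniqueness gives $\mu=1$ and $\nabla\Psi=0$. Differentiating (3) there gives $Dw=w^\circ\nabla\mu^\top+Dw\,\nabla^2\Psi$, so $\nabla^2\Psi(\eta_0)=I$. Choose $U$ on which $\mu\ge1/2$ and $\Psi\ge\Psi(\eta_0)$, and apply (4).

**Leaving the initialization.** Shrink $U$ to an open ball on which $\langle w,c\rangle>0$ for all $c$ near $w^\circ$. A **launch** is a short move from $\eta_0$, inside $U$, with such a vector $c$. The derivative of its endpoint with respect to $c$ is $L\,Dw(\eta_0)^\top+O(L^2)$, which is onto for small $L$. The endpoints of arbitrarily short launches therefore contain open sets. In particular, a launch can avoid the zeros of any analytic function that is not identically zero.

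**Part (b), when $n\not\equiv0$.** Launch to a point $\eta_1$ with $n(\eta_1)\ne0$. There, $w$, $w^\circ$ and the columns of $Dw$ are independent. We can therefore choose $c_2$ with
$$
Dw(\eta_1)^\top c_2=0,\qquad \delta_2>0,\qquad f_2(\eta_1)<0 .
$$
The corresponding move stays at $\eta_1$ and has negative work. Choose its duration so that $d_2=1/2$. It then lowers the return by $\delta_2/4$.

The two moves are admissible. For large $\beta$, the launch needs probability $d_1\le1/2$ and gains $W_1/\beta\le\delta_2/8$. Lemma 5 gives the claim with $\Delta=\delta_2/8$.

**Part (b), when $n\equiv0$ and $X$ is not a gradient.** Launch to a point $\eta_1$ where both $X$ and its curl are nonzero. Choose a basis $e_1,\dots,e_k$ of $\mathbb R^k$ with $\langle X(\eta_1),e_i\rangle\ne0$. Choose vectors $b_i$ with $Dw(\eta_1)^\top b_i=e_i$ and $\langle w^\circ,b_i\rangle=0$, and let $Y_i=Dw^\top b_i$.

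By (8), $\langle w,b_i\rangle=\langle X,Y_i\rangle$. On a small ball $U'\subset U$ around $\eta_1$, these functions have no zeros and the $Y_i$ are independent. For a path made of pieces of the flows of $\pm Y_i$, the work equals $\int X\cdot d\eta$.

Some closed path of this kind, based at $\eta_1$ and contained in $U'$, has nonzero work. Otherwise, the work from $\eta_1$ would be a function $\Psi$ of the endpoint. Flowing along $Y_1,\dots,Y_k$ in turn gives smooth coordinates near $\eta_1$, so $\Psi$ would be smooth there. Its derivative along $Y_i$ would be $\langle X,Y_i\rangle$. This would give $X=\nabla\Psi$ near $\eta_1$, contradicting the nonzero curl. Reversing the loop if necessary, we may take its work to be negative.

The pieces of this loop are not yet moves, because $\langle w^\circ,b_i\rangle=0$. Append a short excursion along $Y_1,\dots,Y_k$, followed by its reverse. This leaves the work unchanged, and makes the endpoint of the loop a local diffeomorphism of the $k$ outbound durations.

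Now replace each vector $\pm b_i$ by $\pm b_i+\epsilon w^\circ$. For small $\epsilon>0$, the implicit function theorem lets us adjust those durations so that the loop closes again. By continuity, it stays in $U'$, its work stays negative, and none of its functions $f$ vanishes anywhere on it.

The launch followed by any number of repetitions of this loop is admissible. One repetition needs probability $C_1/\beta$ and lowers the return by $C_2/\beta$, for constants $C_1,C_2>0$. Use $\lfloor\beta/(2C_1)\rfloor$ repetitions. The probability and the gain of the launch are $O(1/\beta)$. For large $\beta$, Lemma 5 gives the claim with $\Delta=C_2/(4C_1)$.

**Part (c).** Modulo $w^\circ$, the map $w$ is an immersion that vanishes at $\eta_0$. Hence a short launch reaches a point $\eta_1$ where $w(\eta_1)$ is not a multiple of $w^\circ$. Choose $c_2$ with $\delta_2>0>f_2(\eta_1)$ and make a second short move. If both moves are short enough, they are admissible and $d_1+d_2\le1$. Lemma 5 gives $p_2\to0$, which is suboptimal because $d_2\delta_2>0$. ∎

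## 8 Proof of Theorem 2

**Lemma 6.** *Let $w_t\ne0$ and $\xi_t$ be smooth paths on $[0,T]$ with $q_t=\langle w^\circ,\xi_t\rangle>0$. There is a bandit with a smooth two-parameter policy on which the flow $\dot\theta=\sum_iw_{t,i}g_i(\theta)$ produces exactly the signal $\xi_t$.*

*Proof.* Let $v_t$ be the component of $w_t$ orthogonal to $w^\circ$. Let $G_t$ be the $2\times m$ matrix with rows $\xi_t^\top/\sqrt{q_t}$ and $v_t^\top$. Then
$$
G_t^\top G_tw^\circ=\xi_t,\qquad G_tw_t=\big(\langle\xi_t,w_t\rangle/\sqrt{q_t},\ \|v_t\|^2\big).
$$
The second vector is nonzero, since $v_t=0$ makes $w_t$ a nonzero multiple of $w^\circ$. Multiply $G_t$ on the left by a smoothly varying rotation, so that $G_tw_t=(\dot x_t,0)$ with $\dot x_t>0$ and $x_0=0$. This preserves $G_t^\top G_t$.

Regard the two rows as functions $G^{(1)}(x)$ and $G^{(2)}(x)$ of $x=x_t$. Near the segment $[0,x_T]\times\{0\}$, define
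$$
R(x,y)=\int_0^xG^{(1)}(x')\,dx'+y\,G^{(2)}(x),
$$
and extend $R$ to a smooth bounded map $\mathbb R^2\to\mathbb R^m$. At $(x_t,0)$, the gradients of the $R_i$ are the columns of $G_t$.

Take $B>m\sup\|R\|_\infty$. For each $i$, use two actions that pay $\pm B$ in coordinate $i$ and zero elsewhere, with probabilities $\frac1{2m}\pm\frac{R_i(\theta)}{2B}$. The expected reward vector is $R(\theta)$, so $g_i=\nabla R_i$. The path $\theta_t=(x_t,0)$ solves the flow and has signal $G_t^\top G_tw^\circ=\xi_t$. ∎

**Part (a).** If the stated decomposition exists, then on every problem
$$\langle w-w^*,\xi\rangle=\mu\|\nabla J\|^2+\dot\Psi/\beta .$$
This gives $\mathrm{Reg}(w^*)\le(\Psi(\eta_0)-\inf\Psi)/\beta$.

For the converse, decompose $w-w^*=\mu w^\circ+Dw\,X+n$ as in (8). Take any smooth path $\eta_t$ from $\eta_0$, any smooth $q_t>0$, and any $K\ge0$. By non-redundancy, there is a smooth $\xi_t$ with $Dw^\top\xi_t=\dot\eta_t/\beta$ and $\langle w^\circ,\xi_t\rangle=q_t$, whose component orthogonal to $w^\circ$ and $Dw$ is $-Kn(\eta_t)$.

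By Lemma 6 and uniqueness of solutions, $\eta_t$ is the trajectory of (1) on some bandit. The regret on that bandit is
$$
-\frac1\beta\int X\cdot d\eta-\int\mu\,q_t\,dt+K\int\|n\|^2dt .
$$
Suppose that this is bounded above over all choices. Letting $K\to\infty$ gives $n\equiv0$. Making $q_t$ large near any chosen point gives $\mu\ge0$.

Letting $q_t\to0$ shows that $\int X\cdot d\eta$ is bounded below over paths from $\eta_0$. A loop can be repeated in either direction, so its integral must vanish. Hence $X=\nabla\Psi$. The regret then approaches $(\Psi(\eta_0)-\Psi(\eta_T))/\beta$, where $\eta_T$ is arbitrary. This shows that $\Psi$ is bounded below and gives the matching lower bound.

**Part (b).** Let $n$ be as in (8). Record the signal $\xi_t$ on the given problem, up to a time $T>0$ with $n(\eta_T)\ne0$. Drive the meta-optimizer with $\xi_t+\epsilon w^\circ$ instead. For small $\epsilon>0$, its new path still has $n(\eta_T)\neq0$, and the new signal has positive inner product with $w^\circ$.

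Now subtract $Kn(\eta_t)$ from the signal. This changes neither that inner product nor the metagradient, so the path $\eta_t$ is unchanged. By (2), the change in return decreases by $K\int\|n\|^2dt$. Apply Lemma 6 and let $K\to\infty$. ∎

## 9 Proof of Theorem 3

**Reduction.** If $g_p$ is self-tuned, then $\dot\eta_2=\beta(1-g_p)\dot J$, so $\eta_2+e^{\eta_2}-\beta J$ is constant. Since $J$ is bounded, $g_p$ stays bounded away from zero. It multiplies both $\dot\theta$ and $\dot\eta_1$, so a change of time removes it.

Let $y=\gamma/\gamma^\circ$. We describe type $j$ by a polynomial $P_j$ of degree at most two, through $\sum_ic_{j,i}\gamma^i=P_j(y)/4$. Put $v_j=d_jP_j(1)$. After rescaling time by $4$, equation (6) becomes
$$
\dot p_j=\nu_j\rho_j^2P_j(y),\qquad
\dot y=b(y)\sum_j\nu_jv_j\rho_j^2P_j'(y),\qquad
J=\frac14\sum_jv_jp_j, \tag{9}
$$
where $b(y)=\beta y^2(1-\gamma^\circ y)^2/4$. On $[1/4,1]$, we have $b\ge b_0:=\beta(1-\gamma^\circ)^2/64$.

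**Construction.** Choose $0<\ell<\min(1/2,\,b_0\varepsilon/200)$ and an integer $N>400/(b_0\varepsilon\ell^3)$. Let $y_0=1$, and let $y_1=1-\ell>y_2>\dots>y_{N+1}=1/4$ be equally spaced. We use the following types.

| Type | $P_j(y)$ | $d_j$ |
|---|---|---|
| $j=0$ | $1+\ell-y$ | $\varepsilon/2$ |
| $1\le j\le N$ | $(y_j-y)(1-\ell/2-y)$ | $\varepsilon/(2N)$ |
| $j=N+1$ | $y^2-y/2-1/4$ | $1-\varepsilon$ |

Since $\gamma^\circ\ge1/2$, all rewards lie in $[-1,1]$. On $[0,1]$ we have $|P_j|\le2$ and $|P_j'|\le2$. Also $0<P_j(1)\le1$. The worst return is therefore $0$, and the optimal return is at least $(1-\varepsilon)/16\ge1/20$.

Set $(h_0,s_0)=(2\ell,1)$, and $(h_j,s_j)=(1/N,\ell/2)$ for $1\le j\le N$. For $0\le j\le N$,
$$
0\le P_j\le h_j\ \text{ on }[y_{j+1},y_j],\qquad P_j'\le-s_j\ \text{ on }[0,y_j].
$$
We have $v_0=\varepsilon\ell/2$ and $v_j\ge\varepsilon\ell^2/(4N)$. The choices of $\ell$ and $N$ then give
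$$
\frac{b_0v_js_j}{50h_j}>y_j-y_{j+1},\qquad 0\le j\le N. \tag{10}
$$

Let $T_{-1}=0$ and $T_j=T_{j-1}+1/(\nu_jh_j)$. While $y\le1$, the logit difference of type $j$ moves at speed at most $\nu_j/2$. Hence $\rho_j\ge r_j:=\sigma'(\nu_jT_j/2)$ up to time $T_j$. Choose $M_0,\dots,M_{N+1}$ in order, so large that
$$
\nu_jT_{j-1}\le\frac12,\qquad \nu_j\le\frac{\nu_iv_is_ir_i^2}{2(N+1)}\quad\text{for all }i<j . \tag{11}
$$

**The discount decreases.** We show by induction that $y$ decreases on $[0,T_j]$ and that $y(T_j)\le y_{j+1}$. Suppose that $y(T_{j-1})\le y_j$, which holds for $j=0$.

Consider a time in $[T_{j-1},T_j]$ at which $y\le y_j$. In the sum in (9), the earlier types contribute negative terms. Each later type $i$ contributes at most $\nu_i$, so by (11) the later types cancel at most half of the term of type $j$. Therefore
$$
\dot y\le-\tfrac12\,b(y)\,\nu_jv_js_j\rho_j^2<0,
$$
and $y$ decreases throughout the interval.

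Suppose that $y(T_j)>y_{j+1}$. Then, throughout the interval,
$$
|p_j-\tfrac12|\le\tfrac1{16}\big(2\nu_jT_{j-1}+\nu_jh_j(T_j-T_{j-1})\big)\le\tfrac18,
$$
so $\rho_j>1/5$. It follows that $y$ falls by at least $b_0v_js_j/(50h_j)$, which contradicts (10).

**The limit.** We have shown that $y(T_N)\le1/4$. On $(0,1/4]$, every $P'_j$ is nonpositive and $P_0'<0$, so $y$ stays in this interval. There $P_{N+1}\le-1/4$, so $p_{N+1}\to0$. The other types contribute at most $\varepsilon/4$ to the return. ∎

## 10 Proof of Theorem 4

We use the theorem of Robbins and Siegmund (1971) in the following form. Let $Y_t,D_t,B_t\ge0$ be adapted, with $\mathbb E_tY_{t+1}\le Y_t-D_t+B_t$. Then, almost surely on the event $\sum B_t<\infty$, the sequence $Y_t$ converges to a finite limit and $\sum D_t<\infty$.

The use of limiting advantages and of the conserved sum of logits follows Agarwal et al. (2021). Below, $\mathbb E_t$ conditions on everything before iteration $t$, and $C$ denotes deterministic constants.

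**Step 1: the conservation law.** The return has bounded first and second derivatives, and all sampled updates are bounded. Let $\xi_{t,j}=\langle\nabla J(\theta_t),\mathbb E_t\hat u_{t,j}\rangle$. Since $\hat g_t$ is unbiased,
$$
\mathbb E_tJ(\theta_{t+1})\ge J(\theta_t)+\alpha_t\big(\|\nabla J(\theta_t)\|^2+\langle\omega_t,\xi_t\rangle\big)-C\alpha_t^2 .
$$
Since $\hat g'_t$ uses a fresh episode, $\mathbb E_t\langle\hat g'_t,\hat u_{t,j}\rangle=\xi_{t,j}+O(\alpha_t)$. Clipping does not increase the norm, so
$$
\mathbb E_t\|\omega_{t+1}\|^2\le\|\omega_t\|^2+2\alpha_t\big(\beta\langle\omega_t,\xi_t\rangle-\kappa_t\|\omega_t\|^2\big)+C\alpha_t^2 .
$$
Let $J^*$ be the optimal return and put $Y_t=J^*-J(\theta_t)+\|\omega_t\|^2/(2\beta)$. The terms in $\xi_t$ cancel, which leaves
$$
\mathbb E_tY_{t+1}\le Y_t-\alpha_t\|\nabla J(\theta_t)\|^2-\frac{\alpha_t\kappa_t}{\beta}\|\omega_t\|^2+C\alpha_t^2 .
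$$
Almost surely, $Y_t$ converges, $\sum\alpha_t\|\nabla J(\theta_t)\|^2<\infty$, and $\sum\alpha_t\kappa_t\|\omega_t\|^2<\infty$.

**Step 2: the values converge and the gates close.** Since $\sum\alpha_t=\infty$, the sequence $\|\nabla J(\theta_t)\|^2$ has lower limit zero. It changes by at most $C\alpha_t$ per step. Each sufficiently late passage from $\epsilon$ to $2\epsilon$ would therefore add a fixed amount to a convergent sum. Hence $\nabla J(\theta_t)\to0$.

By the policy gradient theorem, $\partial J/\partial\theta(x,a)=d^\pi(x)\pi(a|x)A^\pi(x,a)$. Here $A^\pi$ is the advantage, and the discounted occupancy $d^\pi(x)$ is at least the initial probability of $x$. So every limit point $\pi$ of the policies satisfies $\pi(a|x)A^\pi(x,a)=0$ for all $x,a$. Its value function is then that of any deterministic policy in its support.

There are finitely many such value functions, and the increments of $V^{\pi_t}$ tend to zero. Therefore $V^{\pi_t}$ converges to the value function of a deterministic policy. Let $A^\infty$ be the advantage of that policy.

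Both $Y_t$ and $J(\theta_t)$ converge, so $\|\omega_t\|$ converges. Its limit is zero, because $\sum\alpha_t\kappa_t=\infty$.

**Step 3: the limit is optimal.** Fix a state $x$ with more than one action. Write $\pi_a=\pi_t(a|x)$ and $Z_t=\sum_ae^{\theta_t(x,a)}$. Every update preserves $\sum_a\theta_t(x,a)$.

Consider the $(x,a)$ coordinate of each sampled update. For $\hat g_t$ and for $\hat u_{t,j}$ with $j\ge1$, its absolute value is at most
$$C\sum_s\mathbf 1[x_s=x]\big(\mathbf 1[a_s=a]+\pi_a\big).$$
Its first two absolute moments are therefore at most $C\pi_a$. The entropy derivative is $-\pi_a(\log\pi_a+\mathsf H)$. It is at least $-C\pi_a$, and its square is at most $C\pi_a$.

Since the gates are nonnegative, the increment $\zeta$ of $\theta_t(x,a)$ satisfies
$$
\mathbb E_t\zeta\ge\alpha_t\pi_a\big(d^{\pi_t}(x)A^{\pi_t}(x,a)-C\|\omega_t\|\big),\qquad
\mathbb E_t\zeta^2\le C\alpha_t^2\pi_a .
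$$
The increment is bounded, so $e^{-\zeta}\le1-\zeta+C\zeta^2$. Using $\pi_ae^{-\theta_t(x,a)}=1/Z_t$, we obtain
$$
\mathbb E_t\,e^{-\theta_{t+1}(x,a)}\le e^{-\theta_t(x,a)}-\frac{\alpha_t}{Z_t}\Gamma_{t,a}, \tag{12}
$$
where $\Gamma_{t,a}=d^{\pi_t}(x)A^{\pi_t}(x,a)-C\|\omega_t\|-C\alpha_t$ is bounded. For each action, apply the Robbins–Siegmund theorem to (12), taking $D_t$ and $B_t$ to be the positive and negative parts of $\alpha_t\Gamma_{t,a}/Z_t$.

Consider the event that $A^\infty(x,a)>0$ for some action $a$. By Step 2, $\Gamma_{t,a}$ is eventually bounded below by a positive constant. The theorem then gives $\sum_t\alpha_t/Z_t<\infty$.

It follows that $\sum B_t<\infty$ for every action $a'$ at $x$. Each $e^{-\theta_t(x,a')}$ thus has a finite limit, so all logits at $x$ are bounded below. Their sum is constant, so they are also bounded above. Then $Z_t$ is bounded and $\sum_t\alpha_t/Z_t=\infty$, a contradiction.

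Almost surely, therefore, $A^\infty\le0$ everywhere. The limiting value function satisfies the Bellman optimality equation, and $J(\theta_t)\to J^*$. ∎
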